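# Stratified Space Learning: Noise Thresholds for Simplicial Complexes of Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that recovers a linearly embedded simplicial complex of any dimension $d$ from a sample at Hausdorff distance at most $\varepsilon$. It succeeds whenever $\varepsilon\le\delta\gamma/(1280(d+1))$, where $\delta$ bounds the distance between disjoint cells from below and $\gamma$ measures how far the tangent cones are from having an extra translation symmetry. Simplices may be arbitrarily thin and may meet at arbitrarily small angles. The running time is linear in the ambient dimension and polynomial in the sample size, with an exponent independent of $d$. The algorithm also recovers the embedding. We show that the dependence of the noise bound on each of $d$ and $\gamma$, and the error in the vertices, are of optimal order.

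## 1 Introduction

Data often concentrate near a union of pieces of different dimensions. Manifold learning does not describe how such pieces meet, and this has led to the study of learning stratified spaces. Linearly embedded simplicial complexes are a basic case, in which we can ask for an exact answer: a list of the cells and their incidences.

Bokor, Turner and Williams [2] solve this problem for graphs. Bokor Bleile [1, Theorem 5.25] solves it for $2$-complexes under thirteen geometric conditions, and names the removal of the dimension bound as the next step. These are the closest works to ours. Aanjaneya et al. [3] reconstruct metric graphs, and Lecci, Rinaldo and Wasserman [4] give statistical upper and lower bounds for that one-dimensional problem. Chazal, Cohen-Steiner and Lieutier [5] treat compact sets of any dimension, but recover a homotopy type rather than cells. Local homology can be inferred from samples and used to group points into strata [6, 7], which does not by itself give the global structure. Mäder and Waas [8] use tangent cones to approximate stratifications, with guarantees in the form of convergence theorems. Aamari and Berenfeld [9] estimate mixtures of immersed manifolds from random samples. To our knowledge, no earlier work determines how the noise that permits exact recovery of a complex scales with its dimension.

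### 1.1 Contribution

We describe an embedded complex by two numbers, a *separation* $\delta$ and a *visibility* $\gamma$. Theorem 5.5 shows that if the complex has dimension at most $d$ and

$$\varepsilon\le\frac{\delta\gamma}{1280(d+1)},\tag{1}$$

then it can be recovered from any $\varepsilon$-sample. This goes beyond [1] in four ways.

1. **Dimension.** Every $d$ is allowed. The bound (1) does not involve the ambient dimension, the degrees, or the diameters of the cells. The running time is bounded by one polynomial for all $d$.
2. **Angles.** There is no lower bound on angles. In [1], every angle of every triangle must be at least $\pi/6$, however small the noise. Here every non-obtuse triangle has $\gamma\ge1/\sqrt2$, and *every* embedded $2$-complex in the sense of [1, Definition 2.3] is recovered once $\varepsilon$ is small. Where exactly two cells meet along a face, the bend required at that face drops from order $\sqrt{\varepsilon/\delta}$ to order $\varepsilon/\delta$.
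3. **Embedding.** The output is an embedded complex, isotopic to the original, with vertex error at most $17\varepsilon/\gamma$. In [1], modelling the embedding is left open.
4. **Optimality.** No algorithm can improve the order of (1) in $d$ for fixed $\gamma\le1/\sqrt2$, or in $\gamma$ for fixed $d$. Nor can it improve the order of the vertex error (Theorem 6.1).

Our numerical constant is worse than that of [1]. On the well-shaped $2$-complexes treated there, that result tolerates more noise than (1), by a factor bounded in terms of its parameter $R/\varepsilon$ (Remark 1).

The method looks for *apices*, which are points from which the data look like a cone. Near the middle of a cell, all apices lie close to that cell. On the other hand, every apex can be slid towards some vertex. The first fact makes true cells pass our tests, and the second makes false cells fail.

We borrow three ideas. Separation is, up to normalisation, the combinatorial thickness of Gromov and Guth [10]. Visibility and Lemma 3.5 adapt the cone-splitting principle from the quantitative stratification of Cheeger and Naber [11]. Lemma 5.2 rests on the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [12].

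Section 2 fixes notation and Section 3 states the geometric lemmas. Section 4 studies the apices of a sample. Section 5 gives the algorithm and the main theorem, and Section 6 the lower bounds. The lemmas are proved in the appendices.

## 2 Definitions and Notations

A *complex* $X$ on a finite vertex set $V$ is a family of non-empty subsets of $V$, called *cells*, which contains the singletons and is closed under taking non-empty subsets. A placement of $V$ in $\mathbb R^n$ extends linearly over the cells. It is an *embedding* if the extension is injective.

We write $|X|$ for the image and identify vertices and cells with their images. Each point $x$ of an embedded complex has barycentric coordinates $\lambda_v(x)$, $v\in V$, whose support is a cell. An *$\varepsilon$-sample* is a finite set $P\subset\mathbb R^n$ with Hausdorff distance $d_H(P,|X|)\le\varepsilon$.

**Definition 2.1 (Separation).** A placement is *$\delta$-separated*, for $\delta>0$, if any two cells without a common vertex are at distance at least $\delta$. A point $x$ of a cell $\tau$ is then *$r$-deep in $\tau$* if $\lambda_v(x)\ge r/\delta$ for every vertex $v$ of $\tau$.

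In particular, a vertex is $\delta$-deep in itself. Let $L_\tau$ be the linear space parallel to $\tau$. The *tangent cone* at $\tau$ is

$$T_\tau=\bigcup_{\sigma\supseteq\tau}\Big\{\sum_{v\in\sigma}c_vv\ :\ \sum_{v\in\sigma}c_v=0,\ \ c_v\ge0\text{ for }v\notin\tau\Big\}.$$

It splits as $T_\tau=L_\tau+N_\tau$, where $N_\tau=T_\tau\cap L_\tau^\perp$.

**Definition 2.2 (Visibility).** The *visibility* of a cell $\tau$ is

$$\gamma(\tau)=\min_{w\perp L_\tau,\ \|w\|=1}\ \max\big\{\operatorname{dist}(\xi+sw,T_\tau):\ \xi\in T_\tau,\ \|\xi\|\le1,\ |s|\le1\big\},$$

with $\gamma(\tau)=1$ if $L_\tau=\mathbb R^n$. We set $\gamma(X)=\min_\tau\gamma(\tau)\in[0,1]$.

A *hinge* is a cell $\tau$ properly contained in exactly two cells. Its *angle* is the angle between the two rays of $N_\tau$, and it is *flat* if this angle is $\pi$. Some restriction on flat hinges is unavoidable, since subdividing a segment does not change its image.

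**Definition 2.3 (Apex).** Let $Y\subset\mathbb R^n$ be compact. A point $x\in Y$ is an *$(r,\eta)$-apex* of $Y$ if, for all $y\in Y$ with $\|y-x\|\le r$ and all $a\in[0,2]$,

$$\operatorname{dist}\big(x+a(y-x),\,Y\big)\le\eta\max\{1,a\}.$$

The property is preserved when $r$ decreases or $\eta$ increases.

## 3 Geometric Lemmas

The proofs for this section are in Appendix A. The first lemma takes the place of lower bounds on angles.

**Lemma 3.1.** *Consider a $\delta$-separated placement of $X$.*

*(a) If $c\in\mathbb R^V$ has sum zero, and $\{v:c_v>0\}$ and $\{v:c_v<0\}$ are cells, then $\|\sum_vc_vv\|\ge\delta\max_v|c_v|$.*

*(b) The placement is an embedding, and $|\lambda_v(x)-\lambda_v(y)|\le\|x-y\|/\delta$ for all $x,y\in|X|$.*

**Lemma 3.2.** *Let $X$ be $\delta$-separated and let $x$ be $r$-deep in $\tau$. Then $|X|$ and $x+T_\tau$ agree in the open ball of radius $r$ about $x$. Every point $o\in\operatorname{aff}\tau$ in this ball lies in $\tau$ and is $(r-\|o-x\|)$-deep.*

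We next relate visibility to angles.

**Lemma 3.3.** *Let $X$ be an embedded complex.*

*(a) If $0<\theta\le\pi$ and any two rays of $N_\tau$ make an angle at most $\pi-\theta$, then $\gamma(\tau)\ge\sin(\theta/2)$.*

*(b) We have $\gamma(X)>0$ if and only if $X$ has no flat hinge.*

*(c) Let $\dim X\le2$ and $0<\theta\le\pi/6$. Suppose that at each vertex, each edge makes an angle at least $\theta$ with every ray into a cell not containing that edge. Suppose also that dihedral angles are at least $\theta$ and hinge angles are at most $\pi-\theta$. Then $\gamma(X)\ge\frac1{24}\sin^3(\theta/2)$.*

**Remark 1.** Definition 2.3 of [1] excludes flat hinges, so (b) applies to every complex considered there. Conditions 8–12 of Assumption 1 in [1] give the hypotheses of (c) with $\theta=\min\{\pi/6,\Psi_1,\pi-\Psi_2\}$, in the notation of that paper. This angle depends only on the ratio $R/\varepsilon$ used there.

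The remaining lemmas concern apices. They are stable under perturbation, they are confined near visible cells, and they slide towards vertices.

**Lemma 3.4.** *Let $d_H(Y,Z)\le\varepsilon$ and let $x$ be an $(r,\eta)$-apex of $Y$. Every $x'\in Z$ with $\|x-x'\|\le\varepsilon$ is an $(r-2\varepsilon,\eta+2\varepsilon)$-apex of $Z$.*

**Lemma 3.5.** *Let $X$ be $\delta$-separated and let $z\in|X|$. Let $o$ be the orthogonal projection of $z$ onto the affine hull of a cell $\tau$, and put $D=\|z-o\|$. If $z$ is a $(2D,\eta)$-apex of $|X|$ and $o$ is $r$-deep in $\tau$ for some $r>2D+2\eta$, then $\gamma(\tau)D\le2\eta$.*

**Lemma 3.6.** *Let $X$ be $\delta$-separated, let $y$ be an $(r,\eta)$-apex of $|X|$, and suppose $\lambda_v(y)>2(r+\eta)/\delta$. Then $(1-t)y+tv$ is an $(r/2,\eta)$-apex of $|X|$ for every $t\in[0,\frac12]$.*

## 4 Local Structures

As in [1], the algorithm is given the noise level $\varepsilon$ and a scale $R$. Throughout Sections 4 and 5 and Appendix B, $P$ is an $\varepsilon$-sample of a complex satisfying the following assumption.

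**Assumption A.** The complex $X$ has dimension at most $d$, where $d\ge1$, and

1. $X$ is $\delta$-separated for $\delta=80(d+1)R$;
2. $\gamma(X)\ge16\varepsilon/R$.

Since $\gamma(X)\le1$, we have $\varepsilon\le R/16$. We use this without further comment.

**Definition 4.1 (Strong apex, weak apex, corner).** A sample is a *strong apex* if it is a $(16R,2\varepsilon)$-apex of $P$, and a *weak apex* if it is an $(8R-3\varepsilon,6\varepsilon)$-apex of $P$. A *corner* is a strong apex $p$ such that no weak apex $q$ satisfies

$$R+2\varepsilon<\|q-p\|\le2R.$$

Every strong apex is weak. We begin with a region in which strong apices are guaranteed.

**Proposition 4.2.** *If $x$ is $36R$-deep in a cell, then every sample within $\varepsilon$ of $x$ is a strong apex.*

*Proof.* By Lemma 3.2, $x$ is a $(17R,0)$-apex of $|X|$. Apply Lemma 3.4. ∎

Next, we find a region that contains no weak apices.

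**Proposition 4.3.** *Let $x$ be $16R$-deep in $\tau$. If $q$ is a weak apex and $\|q-x\|\le3.6R$, then $\operatorname{dist}(q,\tau)\le R+\varepsilon$.*

*Proof.* Choose $z\in|X|$ within $\varepsilon$ of $q$. By Lemma 3.4, $z$ is a $(7.5R,8\varepsilon)$-apex of $|X|$. Let $o$ and $D$ be as in Lemma 3.5. Both $D$ and $\|o-x\|$ are at most $\|z-x\|\le3.75R$, so $o$ is $12R$-deep in $\tau$ by Lemma 3.2. Since $2D+16\varepsilon<12R$, Lemma 3.5 gives $D\le16\varepsilon/\gamma(\tau)\le R$. ∎

**Proposition 4.4.** *Let $y\in|X|$ be within $\varepsilon$ of a strong apex, and suppose $\lambda_v(y)\ge33R/\delta$. For every $t\in[0,\frac12]$, there is a weak apex within $\varepsilon$ of $(1-t)y+tv$.*

*Proof.* By Lemma 3.4, $y$ is a $(16R-2\varepsilon,4\varepsilon)$-apex of $|X|$. As $32R+4\varepsilon<33R$, Lemma 3.6 shows that $(1-t)y+tv$ is an $(8R-\varepsilon,4\varepsilon)$-apex of $|X|$. Apply Lemma 3.4 to a nearest sample. ∎

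These three facts locate the vertices.

**Proposition 4.5.** *Every sample within $\varepsilon$ of a vertex is a corner, and every corner is within $R+\varepsilon$ of a vertex.*

*Proof.* Let $p$ be a sample within $\varepsilon$ of a vertex $v$. It is a strong apex by Proposition 4.2. By Proposition 4.3, a weak apex within $2R$ of $p$ is within $R+\varepsilon$ of $v$, and so within $R+2\varepsilon$ of $p$. Thus $p$ is a corner.

Conversely, let $p$ be a corner and take $y\in|X|$ within $\varepsilon$ of $p$. Some vertex $v$ has $\lambda_v(y)\ge1/(d+1)=80R/\delta$. Suppose $\|y-v\|\ge3R$. Proposition 4.4 gives a weak apex within $\varepsilon$ of the point of $[y,v]$ at distance $3R/2$ from $y$. Its distance from $p$ lies in

$$[\tfrac32R-2\varepsilon,\ \tfrac32R+2\varepsilon]\subset(R+2\varepsilon,\,2R],$$

which is impossible. Hence $\|p-v\|<3R+\varepsilon$, and Proposition 4.3 improves this to $\|p-v\|\le R+\varepsilon$. ∎

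## 5 Algorithm and Correctness

We first estimate the vertices and then build the complex one dimension at a time.

Let $S=\{p_0,\dots,p_k\}$, $k\ge1$, be an affinely independent set of estimated vertices. Let $\Pi$ be the orthogonal projection onto $\operatorname{aff}S$, and let $\mu_i(z)$ be the barycentric coordinates of $\Pi z$ with respect to $S$. Put

$$h(z)=\|z-\Pi z\|,\qquad g(z)=1-(k+1)\min_i\mu_i(z).$$

The function $g$ is convex. Within $\operatorname{aff}S$, the set $\{g\le s\}$ is the simplex $\operatorname{conv}S$ scaled by $s$ about its barycentre.

Take a cubic lattice of spacing $R/(2\sqrt k)$ in $\operatorname{aff}S$ through the barycentre. Let $\Gamma$ be the set of lattice points that can be reached from the barycentre by steps between adjacent lattice points in $\{g\le0.55\}$.

**Definition 5.1 (Spanning a cell).** The set $S$ *spans a cell* if it is affinely independent and the following hold.

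- **(S1)** No estimated vertex $p\notin S$ has $g(p)\le1$ and $h(p)\le8R$.
- **(S2)** Every point of $\Gamma$ is within $R+2\varepsilon$ of a strong apex.
- **(S3)** No weak apex $q$ has $g(q)\le0.8$ and $2R+2\varepsilon<h(q)\le\frac52R$.

**Algorithm 1.** The input is $P$, $\varepsilon$ and $R$.

1. Find the strong apices, the weak apices and the corners.
2. Join two corners when they are at distance at most $3R$. Choose one point from each connected component. These are the *estimated vertices*, and each is accepted as a $0$-cell.
3. For $k=1,2,\dots$, call a set of $k+1$ estimated vertices a *candidate* if all its $k$-element subsets have been accepted. Accept the candidates that span a cell. Stop at the first $k$ for which none is accepted.
4. Return the complex $\widehat X$ of accepted sets.

By Proposition 4.5 and separation, step 2 produces exactly one estimated vertex $\hat v$ for each $v\in V$, and

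$$\|\hat v-v\|\le R+\varepsilon.\tag{2}$$

For $\tau\subseteq V$, write $\hat\tau=\{\hat v:v\in\tau\}$.

The next three lemmas are proved in Appendix B. The first says that if the complex passes close to the whole middle of a missing cell, then somewhere it puts substantial weight on another vertex. This is the step that keeps the dependence on $d$ linear.

**Lemma 5.2.** *Suppose $\tau=\{v_0,\dots,v_k\}\subseteq V$ is not a cell, but all its non-empty proper subsets are. Let $\Delta$ be the simplex $\operatorname{conv}\tau$ scaled by $\frac12$ about its barycentre, and suppose every point of $\Delta$ is within $3R$ of $|X|$. Then there is $x\in\Delta$ such that every $y\in|X|$ within $3R$ of $x$ has $\lambda_v(y)\ge34R/\delta$ for some $v\notin\tau$.*

**Lemma 5.3.** *Let $\tau\subseteq V$ have at least two elements, and suppose all its non-empty proper subsets are cells. Then $\hat\tau$ spans a cell if and only if $\tau$ is a cell of $X$.*

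We count arithmetic operations, comparisons and square roots at unit cost.

**Lemma 5.4.** *Algorithm 1 can be run in at most $Cn|P|^C$ operations, where $C$ is an absolute constant.*

**Theorem 5.5.** *Let $P$ be an $\varepsilon$-sample of a complex $|X|\subset\mathbb R^n$ satisfying Assumption A. In at most $Cn|P|^C$ operations, Algorithm 1 returns a complex $\widehat X$ with the following properties.*

1. *The map $v\mapsto\hat v$ is an isomorphism from $X$ to $\widehat X$.*
2. *We have $\|\hat v-v\|\le R+\varepsilon$ for every vertex $v$.*
3. *The placement $v\mapsto(1-t)v+t\hat v$ is an embedding for every $t\in[0,1]$.*

*In particular, let $d\ge1$ and $\delta,\gamma>0$ be arbitrary, and let $\varepsilon$ satisfy (1). With $R=16\varepsilon/\gamma$, the algorithm recovers every $\delta$-separated complex with $\dim X\le d$ and $\gamma(X)\ge\gamma$, with vertex error at most $17\varepsilon/\gamma$.*

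*Proof.* The bijection on vertices and property 2 were obtained in (2). Suppose the accepted sets of dimension less than $k$ correspond exactly to the cells of dimension less than $k$. The candidates of dimension $k$ are then the sets $\hat\tau$ of size $k+1$ to which Lemma 5.3 applies, and they include all $k$-cells. By that lemma, exactly the $k$-cells are accepted. Property 1 follows by induction.

The placement in property 3 moves each point of $|X|$ by at most $R+\varepsilon$. It is therefore $(\delta-2R-2\varepsilon)$-separated, and is an embedding by Lemma 3.1. The running time is Lemma 5.4.

Finally, for $R=16\varepsilon/\gamma$, inequality (1) reads $\delta\ge80(d+1)R$. So Assumption A holds, and $R+\varepsilon\le17\varepsilon/\gamma$. ∎

## 6 Lower Bounds

If two complexes have a common $\varepsilon$-sample, then no algorithm can always tell them apart.

**Theorem 6.1.** *Let $\delta,\varepsilon>0$ and $0<\gamma\le1/\sqrt2$. In each case below there are two $\delta$-separated complexes, of visibility at least $\gamma$, that have a common $\varepsilon$-sample and the stated property.*

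*(a) If $d\ge1$ and $\varepsilon>\delta/(d+1)$, they are $d$-dimensional, lie in $\mathbb R^{2d+2}$, and are not homotopy equivalent.*

*(b) If $\varepsilon>\delta\gamma/2$, they are non-isomorphic graphs in the plane.*

*(c) For any $\varepsilon$, they are two-edge paths whose middle vertices are at distance $\varepsilon/\gamma$.*

*Proof.* Compact sets $A,B$ with $d_H(A,B)<2\varepsilon$ have a common $\varepsilon$-sample. Indeed, take a finite $(\varepsilon-\frac12d_H(A,B))$-net of each, and replace each net point by its midpoint with a nearest point of the other set.

(a) By scaling, assume $\delta=\frac12$. Let $e_0,\dots,e_d,f_0,\dots,f_d$ be orthonormal, let $M\ge\sqrt{d+1}$, and put

$$v_i=Me_i,\qquad v_i'=Me_i+f_i.$$

The cells of $X$ are the non-empty sets with no repeated index and at most one primed vertex. Let $X'$ be $X$ without the maximal cell $\sigma=\{v_0,\dots,v_d\}$. The Euler characteristics of $X$ and $X'$ differ.

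Each point of $\sigma$ has weight at most $1/(d+1)$ on some $v_i$. Moving this weight to $v_i'$ gives a point of $|X'|$. Thus $d_H(|X|,|X'|)\le1/(d+1)<2\varepsilon$.

To check separation, let $x,y$ lie in disjoint cells, with weights $a,b$ on primed vertices. The $f$-component of $x-y$ has norm $\sqrt{a^2+b^2}$, which exceeds $\frac12$ if $a+b\ge\frac34$. The $e$-component is $M(\alpha-\beta)$, where the probability vectors $\alpha,\beta$ list the weights by index. An index used by both cells is primed in one of them, so $\sum_i\min\{\alpha_i,\beta_i\}\le a+b$. If $a+b<\frac34$, then $\|\alpha-\beta\|_1\ge\frac12$, and hence $M\|\alpha-\beta\|\ge\frac12$.

To check visibility, let $\tau$ be a cell of either complex, with index set $I$ and barycentre $c$. Each vector of $N_\tau$ is a non-negative combination of the projections onto $L_\tau^\perp$ of vectors $(u-c)/M$, where $u$ is a vertex with index $j\notin I$. As $M\to\infty$, such a projection converges to

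$$e_j-\frac1{|I|}\sum_{i\in I}e_i.$$

Any two of these limits have positive inner product. For large $M$, any two rays of $N_\tau$ therefore make an angle at most $\pi/2$, and Lemma 3.3(a) gives $\gamma(\tau)\ge1/\sqrt2$.

(b) Take the segment with ends $\delta(\pm\sqrt{1-\gamma^2},0)$, and the path with the same ends and middle vertex $(0,\delta\gamma)$. The path has edges of length $\delta$ and angle $\pi-2\arcsin\gamma\ge\pi/2$. Both graphs are $\delta$-separated, both have visibility at least $\gamma$ by Lemma 3.3(a), and their Hausdorff distance is $\delta\gamma<2\varepsilon$.

(c) Put $\varphi=\arcsin\gamma$, $t=\varepsilon/(2\gamma)$, $\ell=\delta+t$ and $H=\ell\tan\varphi$. Take the two paths with ends $(\pm\ell,0)$ and middle vertex $(t,H)$ or $(-t,H)$. They are $\delta$-separated. Since $x\mapsto\arctan(H/x)$ is convex for $x>0$, their angles are at most $\pi-2\varphi$, so their visibility is at least $\gamma$. The largest vertical distance between them is $2Ht/(\ell+t)\le2t\tan\varphi\le\sqrt2\,\varepsilon$. ∎

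Let $\varepsilon^*$ be the supremum of the noise levels at which some algorithm recovers all $\delta$-separated complexes of dimension at most $d$ and visibility at least $\gamma$, in all ambient dimensions. For $d\ge1$ and $\gamma\le1/\sqrt2$, Theorems 5.5 and 6.1 give

$$\frac{\delta\gamma}{1280(d+1)}\ \le\ \varepsilon^*\ \le\ \delta\min\Big\{\frac\gamma2,\ \frac1{d+1}\Big\}.$$

So $\varepsilon^*=\Theta(\delta/d)$ for fixed $\gamma$, and $\varepsilon^*=\Theta(\delta\gamma)$ for fixed $d$.

## 7 Future directions

Our bounds do not determine $\varepsilon^*$ when $d\to\infty$ and $\gamma\to0$ together, and we have not optimised the constant $1280$ or the exponent $C$. Lemma 3.3(b) also raises the question of whether it is enough to bound the visibility of the codimension-one faces of maximal cells.

## Appendix A Proofs of Geometric Lemmas

**Proof of Lemma 3.1.** (a) Let $m$ be the sum of the positive entries of $c$, so that $m\ge\max_v|c_v|$. Then $\sum c_vv=m(a-b)$, where $a$ and $b$ lie in the disjoint cells $\{c>0\}$ and $\{c<0\}$. Hence $\|a-b\|\ge\delta$.

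(b) Apply (a) to the difference of two distinct probability vectors, each supported on a cell. ∎

**Proof of Lemma 3.2.** If $y\in|X|$ and $\|y-x\|<r$, then Lemma 3.1(b) gives $\lambda_v(y)>0$ for all $v\in\tau$. So $y$ lies in a cell containing $\tau$, and $y-x\in T_\tau$.

Conversely, let $\xi=\sum_{v\in\sigma}c_vv$ be as in the definition of $T_\tau$, with $\|\xi\|<r$. Lemma 3.1(a) gives $|c_v|\le\|\xi\|/\delta$ for all $v$, so $x+\xi\in\sigma$. The same bound with $\sigma=\tau$ proves the last claim. ∎

**Proof of Lemma 3.3.** (a) Let $w\perp L_\tau$ be a unit vector, and take $\xi=0$. Suppose both $w$ and $-w$ are at distance less than $\sin(\theta/2)$ from $T_\tau$. Then each makes an angle less than $\theta/2$ with a ray of $N_\tau$. These two rays make an angle greater than $\pi-\theta$, a contradiction.

(b) At a flat hinge $\tau$, the cone $T_\tau$ is a linear space larger than $L_\tau$, so $\gamma(\tau)=0$.

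Conversely, suppose $\gamma(\tau)=0$. By scaling, $T_\tau+\mathbb Rw=T_\tau$ for some unit vector $w\perp L_\tau$. Every embedded complex is $\delta$-separated for some $\delta>0$. Apply Lemma 3.2 at an interior point of $\tau$, and at nearby interior points of the cells containing $\tau$. This gives $T_\rho+\mathbb Rw=T_\rho$ for all cells $\rho\supseteq\tau$.

Let $\sigma\supseteq\tau$ have the largest possible dimension. Then $w\in T_\sigma=L_\sigma$. As $w\notin L_\tau$, there is $u\in\sigma\setminus\tau$ such that $w\notin L_\rho$ for $\rho=\sigma\setminus\{u\}$. The cone $N_\rho$ is a finite union of rays, one for each cell properly containing $\rho$. It is invariant under translation along a line, so it equals that line. Hence $\rho$ is a flat hinge.

(c) Put $b=\sin(\theta/2)$, so that $b<0.26$ and $\sin\theta\ge1.9b$. If $N_\tau$ has at most one ray, then $\gamma(\tau)=1$ by (a). We treat the other cells in two cases.

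*Case 1: $\tau$ is an edge, or a vertex of a maximal edge.* There is a unit vector $u\in N_\tau$ at angle at least $\theta$ from every other ray of $N_\tau$. For $\alpha\ge0$ and $e\in L_\tau^\perp$ orthogonal to $u$, it follows that

$$\operatorname{dist}(\alpha u+e,N_\tau)\ge\min\{\|e\|,\ \alpha\sin\theta-\|e\|\}.\tag{3}$$

There is also a ray of $N_\tau$ at angle at least $\theta/2$ from both $u$ and $-u$. For a hinge, this is the second ray. Otherwise $N_\tau$ has two further rays at angle at least $\theta$ from each other, and one of them will do.

Let $w\perp L_\tau$ be a unit vector, with its sign chosen so that $\langle w,u\rangle\ge0$. Let $w'$ be its component orthogonal to $u$.

- If $\|w'\|\ge b/4$, take $\xi=u$ and $s=b/(4\|w'\|)$.
- If $\|w'\|<b/4$, take $s=1$, and take $\xi$ on the ray just found, at distance $b/2$ from $\mathbb Ru$. Then $\|\xi\|\le\frac12$.

Either way, $\xi+sw=\alpha u+e$ with $\alpha\ge0.49$ and $b/4\le\|e\|\le3b/4$. By (3), $\gamma(\tau)\ge b/6$.

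*Case 2: $\tau$ is a vertex of a triangle.* Let $w$ be a unit vector. The lines of the two edges of this triangle at $\tau$ make an angle at least $\theta$. So for one of these edges, say $\rho$ with unit direction $u$, the component $w'$ of $w$ orthogonal to $u$ has $\|w'\|\ge b$. By hypothesis, $T_\tau$ and $T_\rho$ agree in the open ball of radius $0.95b$ about $u/2$.

Since $\gamma(\rho)\ge b/6$, we can choose $\xi\in T_\rho$ and $s$, with $\|\xi\|,|s|\le1$, such that $\xi+sw'/\|w'\|$ is at distance at least $b/6$ from $T_\rho$. Put

$$\xi'=\frac u2+\frac{b^2}4\xi\in T_\tau,\qquad s'=\frac{b^2s}{4\|w'\|}.$$

Then $\|\xi'\|,|s'|\le1$. The point $\xi'+s'w$ is within $b/3$ of $u/2$, and at distance at least $b^3/24$ from $T_\rho$. It is therefore at distance at least $b^3/24$ from $T_\tau$. ∎

**Proof of Lemma 3.4.** Let $y'\in Z$ satisfy $\|y'-x'\|\le r-2\varepsilon$, and choose $y\in Y$ within $\varepsilon$ of $y'$. Then $\|y-x\|\le r$. The points $x+a(y-x)$ and $x'+a(y'-x')$ differ by at most $(|1-a|+a)\varepsilon$, and passing from $Y$ to $Z$ costs another $\varepsilon$. The total added error is $2\varepsilon\max\{1,a\}$. ∎

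**Proof of Lemma 3.5.** Assume $D>0$ and put the origin at $o$. By Lemma 3.2, $|X|$ agrees with $T_\tau$ in the closed ball of radius $2D+2\eta$. Take $\xi\in T_\tau$ with $\|\xi\|\le D$, and take $s\in[-1,1]$.

If $s\le0$, apply the apex property with $a=1-s$ and $y=\xi/a$. The point $z+a(y-z)=\xi+sz$ is then within $2\eta$ of $|X|$.

If $s\ge0$, apply it with $a=1/(1+s)$ and $y=\xi$. The point $(\xi+sz)/(1+s)$ is then within $\eta$ of $|X|$.

In both cases the nearby point of $|X|$ has norm at most $2D+2\eta$, so it lies in $T_\tau$. As $T_\tau$ is a cone, we obtain $\operatorname{dist}(\xi+sz,T_\tau)\le2\eta$ in both cases. Divide by $D$ and take $w=z/D$ in Definition 2.2. ∎

**Proof of Lemma 3.6.** Let $F(z)=(1-t)z+tv$. If $z\in|X|$ and $\lambda_v(z)>0$, then $F(z)\in|X|$ and $\lambda_v(F(z))=t+(1-t)\lambda_v(z)$. If $z'\in|X|$ and $\lambda_v(z')\ge t$, then $F^{-1}(z')\in|X|$.

Take $z'\in|X|$ with $\|z'-F(y)\|\le r/2\le(1-t)r$. Lemma 3.1(b) gives

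$$\lambda_v(z')\ge t+(1-t)\big(\lambda_v(y)-r/\delta\big)\ge t.$$

So $z=F^{-1}(z')$ lies in $|X|$, and $\|z-y\|\le r$. For $a\in[0,2]$, choose $u\in|X|$ within $\eta\max\{1,a\}$ of $y+a(z-y)$. Then $\|u-y\|\le2r+2\eta$, so $\lambda_v(u)>0$ and $F(u)\in|X|$. Finally, $F(u)$ is within $\eta\max\{1,a\}$ of $F(y)+a(z'-F(y))$. ∎

## Appendix B Proofs of Correctness Lemmas

**Proof of Lemma 5.2.** Any two disjoint non-empty subsets of $\tau$ are cells. So $\tau$ is affinely independent by Lemma 3.1(a), and $k\le d+1$. Put $m=1/(2(k+1))$. The points of $\Delta$ are those whose barycentric coordinates $x_0,\dots,x_k$ with respect to $\tau$ are all at least $m$.

Take $x\in\Delta$ and $y\in|X|$ with $\|x-y\|\le3R$. We claim that

$$\lambda_{v_i}(y)<x_i\quad\text{for all }i.\tag{4}$$

Let $c\in\mathbb R^V$ be the coordinate vector of $x$, extended by zero, minus that of $y$. As $\tau$ is not a cell, $\lambda_{v_j}(y)=0$ for some $j$, and so $c_{v_j}\ge m$. The set $\{c<0\}$ is a cell. If (4) fails, then $\{c>0\}$ is a proper subset of $\tau$, and hence also a cell. Lemma 3.1(a) then gives

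$$3R\ge\delta m\ge\frac{40(d+1)}{d+2}R,$$

which is false. This proves (4).

Let $C_i$ be the closed set of those $x\in\Delta$ for which some $y\in|X|$ within $3R$ of $x$ has $\lambda_{v_i}(y)\le m$. These sets cover $\Delta$, because every $y\in|X|$ has $\lambda_{v_j}(y)=0$ for some $j$. By (4), $C_i$ contains the facet $\{x_i=m\}$.

The KKM lemma [12] states that closed subsets $D_0,\dots,D_k$ of a $k$-simplex have a common point if, for every non-empty index set $I$, the face spanned by $I$ lies in $\bigcup_{i\in I}D_i$. It applies to $D_i=C_{i+1}$, with indices modulo $k+1$, because every proper non-empty $I$ contains some $i$ with $i+1\notin I$. So there is $x\in\bigcap_iC_i$.

Let $y\in|X|$ be within $3R$ of this $x$. By Lemma 3.1(b), $\lambda_{v_i}(y)\le m+6R/\delta$ for all $i$. At most $d+1$ coordinates of $y$ are non-zero, so

$$\sum_i\lambda_{v_i}(y)\le\frac12+\frac{6(d+1)R}{\delta}=\frac{46}{80}.$$

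Some $v\notin\tau$ therefore has $\lambda_v(y)\ge\frac{34}{80(d+1)}=34R/\delta$. ∎

**Proof of Lemma 5.3.** Let $|\tau|=k+1\le d+2$. For $x\in\operatorname{conv}\tau$, let $\hat x\in\operatorname{conv}\hat\tau$ be the point with the same coordinates. By (2), $\|x-\hat x\|\le R+\varepsilon$. Disjoint faces of $\operatorname{conv}\hat\tau$ are thus at distance at least $\delta-3R\ge78(d+1)R$.

Apply Lemma 3.1(a) to this simplex. It shows that $\hat\tau$ is affinely independent, and that $g$ is Lipschitz with constant at most

$$\frac{d+2}{78(d+1)R}\le\frac1{50R}.\tag{5}$$

*Suppose first that $\tau$ is a cell*, so that $k\le d$.

For $u\notin\tau$, the point $\hat u$ is at distance at least $\delta-3R>8R$ from $\operatorname{conv}\hat\tau$. This gives (S1).

If $\hat x\in\Gamma$, then all coordinates of $x$ are at least $0.45/(d+1)=36R/\delta$. By Proposition 4.2, there is a strong apex within $\varepsilon$ of $x$, and so within $R+2\varepsilon$ of $\hat x$. This gives (S2).

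Let $q$ be a weak apex with $g(q)\le0.8$ and $h(q)\le\frac52R$, and put $\hat x=\Pi q$. All coordinates of $x$ are at least $0.2/(d+1)=16R/\delta$, and $\|q-x\|\le3.6R$. By Proposition 4.3, $\operatorname{dist}(q,\tau)\le R+\varepsilon$, so $h(q)\le2R+2\varepsilon$. This gives (S3).

*Suppose now that $\tau$ is not a cell, but (S1)–(S3) hold.* We reach a contradiction in three steps.

*Step 1: finding another vertex.* Let $\Delta$ be as in Lemma 5.2 and take $x\in\Delta$, so that $g(\hat x)\le\frac12$. Tile $\operatorname{aff}\hat\tau$ by closed cubes centred at the lattice points. Each cube has circumradius $R/4$. The cubes meeting the segment from the barycentre to $\hat x$ are connected through common facets, and by (5) their centres satisfy $g\le0.505$. Hence $\hat x$ is within $R/4$ of $\Gamma$.

By (S2), there is $y\in|X|$, within $\varepsilon$ of a strong apex, such that

$$\|y-\hat x\|\le\tfrac54R+3\varepsilon\le\tfrac32R,\qquad\|y-x\|\le3R.$$

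Thus Lemma 5.2 applies. Fix the point $x$ that it provides, the corresponding $y$, and a vertex $v\notin\tau$ with $\lambda_v(y)\ge34R/\delta$. We have $h(y)\le\frac32R$, and $g(y)\le0.53$ by (5).

*Step 2: sliding towards that vertex.* Put $y_t=(1-t)y+tv$. For all $t\in[0,1]$,

$$y_t\in|X|\quad\text{and}\quad\lambda_v(y_t)\ge34R/\delta.\tag{6}$$

Let $t_1$ be the largest $t\in[0,1]$ with $g(y_t)\le1$. By convexity, $g(y_t)\le0.765$ for $0\le t\le t_1/2$.

Suppose $h(y_t)=\frac94R$ for some such $t$. Proposition 4.4 gives a weak apex $q$ within $\varepsilon$ of $y_t$. It satisfies $g(q)\le0.8$ and $2R+2\varepsilon<h(q)\le\frac52R$, contrary to (S3). By continuity, therefore, $h(y_{t_1/2})<\frac94R$.

Put $z=y_{t_1}=2y_{t_1/2}-y$. Since $h$ is the norm of an affine map,

$$h(z)\le2\cdot\tfrac94R+\tfrac32R=6R.$$

*Step 3: reaching the boundary.* We claim that $\Pi z$ is within $R+\varepsilon$ of the relative boundary of $\operatorname{conv}\hat\tau$. If $t_1<1$, then $g(z)=1$, and $\Pi z$ lies on that boundary. If $t_1=1$, then $z=v$, so $g(v)\le1$ and $h(\hat v)\le8R$. Condition (S1) forces $g(\hat v)>1$, so the segment from $\Pi v$ to $\Pi\hat v$ meets the boundary. This proves the claim.

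It follows that $z$ is within $6R+2(R+\varepsilon)<9R$ of a proper face of $\tau$. That face is a cell of $X$ on which $\lambda_v$ vanishes. Lemma 3.1(b) gives $\lambda_v(z)<9R/\delta$, contradicting (6). ∎

**Proof of Lemma 5.4.** Let $N=|P|$. For samples $x,y,q$, the condition $\|x+a(y-x)-q\|\le\eta\max\{1,a\}$ is a quadratic inequality in $a$ on each of $[0,1]$ and $[1,2]$. Testing whether $x$ is an apex thus amounts to checking, for each $y$, whether $O(N)$ intervals cover $[0,2]$. So steps 1 and 2 take $nN^{O(1)}$ operations.

By Lemma 3.1(b), the barycentres of distinct cells are at distance at least $\delta/(d+1)>2\varepsilon$. Hence $X$ has at most $N$ cells. By Lemma 5.3 and induction, each candidate is a cell together with one vertex, so there are at most $N^2$ candidates. A candidate of dimension $k$ has at least $2^k$ non-empty proper faces, so $2^k\le N$.

Tests (S1) and (S3) take $nN^{O(1)}$ operations. For (S2), explore $\Gamma$ by breadth-first search and stop at the first point that fails. The cubes of the lattice points within $R+2\varepsilon$ of a given sample lie in a $k$-ball of radius $11R/8$. The unit $k$-ball has volume at most $(2\pi e/k)^{k/2}$, so the number of these points is at most

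$$\big(\tfrac{11}4\sqrt{2\pi e}\,\big)^k\le12^k\le N^4.$$

The search therefore processes at most $N^5+1$ points, each in $nN^{O(1)}$ operations. All implied constants are absolute. ∎
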